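# Stable Variable Selection for Arbitrarily Correlated Sub-Gaussian Covariates with Jittered Weighted Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse regression on a spatial field is interpreted through the locations it selects, so these should change little when the data are redrawn. We study weighted Lasso with pre-determined weights $1=w_1\le\dots\le w_p$, perturbed once by a small random jitter. For i.i.d. standardized observations that are sub-Gaussian relative to their own second moments, we prove that the relative change in the selected set between two samples of size $n$ is $O(\eta/(\lambda\sqrt n))$. Here $\lambda$ is the penalty level and $\eta=\max_j\log(2j)/w_j$. The bound needs $\sqrt{\eta\log(np)/n}\lesssim\lambda\le1$ and $n\ge\log^6(np)$, but no condition on correlations, sparsity or signal strength. For small $\lambda$ and $p$ polynomial in $1/\lambda$, the rate is minimax optimal for every weight vector, among rules with comparable power and control of false selections. At the usual penalty $\lambda\asymp\sqrt{\log p/n}$, with $n\le p\le n^{O(1)}$, jittered distance weights on a grid give vanishing instability, whereas no such rule with equal weights is stable in the worst case.

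## Introduction

Regressions of land temperature on sea surface temperature have thousands of strongly correlated covariates and few observations. Lasso predicts well in this setting, but the ocean locations it selects vary from one training set to the next. He et al. (2019) weighted the penalty on each location by its distance from the target, and observed that the selected locations then recurred across training sets. Their theorem bounds estimation error under a restricted eigenvalue condition. It does not address stability, and strong spatial correlation makes that condition doubtful.

In this paper, we ask how stable a weighted Lasso can be when nothing is assumed about the correlations, and how the answer depends on the weights. Let $\hat S$ and $\hat S'$ be the sets selected on two training sets. We measure instability by

$$\rho=\frac{E|\hat S\,\triangle\,\hat S'|}{E|\hat S|+1}.$$

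Small $\rho$ means that most selected variables are selected again. This is possible even when many variables are borderline and exact agreement is out of reach.

No fixed weights are stable for all distributions, because an effect can sit exactly at its threshold. We therefore add a small random jitter to the weights before seeing any data, and keep it for all training sets. The estimator is still a single weighted Lasso fit.

The paper makes three contributions:

1. For i.i.d. sub-Gaussian data and $n\ge\log^6(np)$, we prove $\rho\lesssim\eta/(\lambda\sqrt n)$ whenever $\sqrt{\eta\log(np)/n}\lesssim\lambda\le1$. The covariance may be singular and no linear model is assumed. The bound also covers overlapping training sets.
2. We prove a lower bound for all selection rules with comparable power and control of false selections. For independent training sets, small $\lambda$ and $p\le\lambda^{-O(1)}$, it matches the upper bound for every weight vector.
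3. We deduce a worst-case separation between distance weights and equal weights at the usual penalty level, for $n\le p\le n^{O(1)}$.

**Organization of the paper:** After reviewing earlier work, we state the stability bound and prove it. We then give the lower bound and compare the two kinds of weights.

## Related work

Lasso recovers the true support essentially only under the irrepresentable condition (Zhao and Yu 2006), which motivated the data-dependent weights of Zou (2006). The instability of sparse methods with redundant covariates is studied by Xu, Caramanis, and Mannor (2012) and Faletto and Bien (2022).

Two results are closest to ours. Meinshausen and Bühlmann (2010) introduced Lasso with random weights. They redraw the weights on each subsample, aggregate the fits, and prove consistency under sparse eigenvalue and signal strength conditions. Zhao, Witten, and Shojaie (2021) show that Lasso selects a deterministic set with high probability and use this for inference. They assume restricted eigenvalues, conditions on signal strength, and margins in the noiseless problem. We make none of these assumptions, and bound the proportion of the selection that changes.

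Nouraie, Zhu, and Muller (2025; 2026) seek stability by modifying the penalty or perturbing the design. Adrian, Soloff, and Willett (2024) obtain assumption-free stability against deleting one observation by returning a collection of models. A recent preprint (arXiv:2612.31638) relates reproducibility to the total uncertainty of selection decisions, relative to the expected model size.

Several ideas in our proofs are borrowed. Sharing a random seed across samples follows Impagliazzo et al. (2022). Conditioning on all weights but one comes from the isolation lemma (Mulmuley, Vazirani, and Vazirani 1987), and stability through exponential perturbations from Kalai and Vempala (2005). The density of a randomly perturbed minimizer is a standard tool in privacy (Chaudhuri, Monteleoni, and Sarwate 2011) and selective inference (Tian Harris et al. 2016). Our use of powers of a likelihood ratio is in the spirit of Bun and Steinke (2016). We combine these tools to decouple an observation from the active sets it influences, which avoids any loss that grows with the model size.

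## Selection Stability Bound for Weighted Lasso

Order and scale the pre-determined weights so that $1=w_1\le\dots\le w_p$. Define

$$\eta=\max_{j\le p}\frac{\log(2j)}{w_j},\qquad \beta_j=\frac1{(2j)^2},\qquad \ell=\lceil4\log(np)\rceil .$$

Then $\log2\le\eta\le\log(2p)$ and $\sum_j\beta_j<1/2$.

The hazard rate of a random variable is its density divided by its survival function. Let $\xi_1,\dots,\xi_p$ be independent positive variables, independent of the data, where $\xi_j$ has hazard rate

$$\beta_j\exp\big(\min\{z-1,\ \ell(z-1)\}\big),\qquad z>0. \tag{1}$$

This is a shifted Gumbel law whose lower tail has been cut off. For a jitter size $\alpha\in(0,1]$, the estimator is

$$\hat\theta=\underset{\theta\in\mathbb R^p}{\operatorname{argmin}}\ \frac1{2n}\|Y-X\theta\|_2^2+\lambda\sum_{j=1}^p\tilde w_j|\theta_j|,\qquad \tilde w_j=w_j+\frac{\alpha\,\xi_j}{8\eta}. \tag{2}$$

The minimizer is almost surely unique, as shown below. Its support is $\hat S$.

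**Assumptions:** Write $\|Z\|_{\psi_2}=\inf\{K>0:Ee^{Z^2/K^2}\le2\}$.

1. The rows of $(X,Y)$ are independent copies of a vector $(x,y)\in\mathbb R^{p+1}$ with $Ex_j^2\le1$ and $Ey^2\le1$. Every linear combination $Z$ of its coordinates satisfies $\|Z\|_{\psi_2}\le L(EZ^2)^{1/2}$.
2. We have $n\ge\max\{2,\log^6(np)\}$ and, for a sufficiently large $C_0$ depending only on $L$,
$$\frac{C_0}{\alpha}\sqrt{\frac{\eta\log(np)}n}\le\lambda\le1 .$$

Assumption 1 holds with $L=2$ for every standardized Gaussian vector, whatever its covariance.

**Theorem 1.** *Let two training sets satisfy these assumptions, with $n-m$ rows in common and the other $m$ rows of each drawn independently. Let $\hat\theta,\hat\theta'$ be the estimators (2), computed with the same jitter. Then, for a constant $C$ depending only on $L$,*

$$E\big\|\operatorname{sign}\hat\theta-\operatorname{sign}\hat\theta'\big\|_1\le \frac{C\,\eta}{\alpha\lambda\sqrt n}\sqrt{\frac mn}\ \big(E|\hat S|+1\big). \tag{3}$$

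*Expectations are over the data and the jitter. In particular, for independent training sets, $\rho\le C\eta/(\alpha\lambda\sqrt n)$.*

**Remark 1.** The jitter is small. By (1), $P(\xi_j>8\log(2j))\le e^{-(2j)^6/3}$. Hence $w_j\le\tilde w_j\le(1+\alpha)w_j$ for all $j$ with probability at least $1-10^{-9}$. On this event, $\hat\theta$ minimizes the original objective to within a factor $1+\alpha$.

**Remark 2.** Equal weights have $\eta=\log(2p)$. If at most $C_1r^2$ covariates have weight at most $r$, for every $r\ge1$, then $\eta\le1+\log(2C_1)$. This holds for distance weights on a two-dimensional grid whose nearest location lies within a bounded number of cells of the target. The factor in (3) then does not grow with $p$.

**Remark 3.** Some randomization is necessary. Fix deterministic weights and $\lambda<1/2$. Let $x_1$ be standard normal, let the other covariates vanish, and let $y$ be $\lambda x_1$ plus independent $N(0,1/2)$ noise. By the central limit theorem, the left side of (3) with $m=n$ tends to $1/2$.

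**Remark 4.** Stability limits selection bias. Suppose each covariate has a confidence interval, computed from the training set, that misses its fixed target with probability at most $q$. The set $\hat S'$ from an independent sample is independent of these intervals. So the expected number of selected covariates whose intervals miss is at most $qE|\hat S|+\frac12\rho(E|\hat S|+1)$.

## Proof of the Stability Bound

Put

$$t_j=\lambda\tilde w_j,\qquad \tau=\frac{\alpha\lambda}{8\eta},\qquad \kappa=\frac1{\tau\sqrt n}.$$

We call the $t_j$ thresholds. Constants $c,C$ depend only on $L$, and $C_0$ is chosen last. Assumption 2 gives $n\ge C_0^2/3$ and

$$\kappa\le\frac8{C_0},\qquad \frac1{\lambda\tau}\le\frac{40\,n}{C_0^2\,\ell},\qquad \ell^3\le125\sqrt n,\qquad \tau\le\lambda\le1. \tag{4}$$

### Preliminaries

**The thresholds.** Let $q_j,Q_j,h_j$ be the density, distribution function and hazard rate of $t_j$, and let $\Lambda_j(u)=\int_0^uh_j$. Set $H_j(u)=\beta_j\exp\{(u-\lambda w_j)/\tau-1\}$. By (1), $h_j\le H_j/\tau$ and $\Lambda_j\ge H_j-\beta_j$. Since $q_j=h_je^{-\Lambda_j}$ and $\Lambda e^{-\Lambda}\le1-e^{-\Lambda}$,

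$$q_j\le\frac{Q_j+\beta_j}\tau,\qquad q_j\le e^{\beta_j}g_j,\quad\text{where } g_j=\frac{H_je^{-H_j}}\tau. \tag{5}$$

Here $g_j$ is a probability density on $\mathbb R$. Define

$$U_j(a)=Q_j(|a|)+\beta_j,\qquad F_j(a)=\operatorname{sign}(a)\Big(\sqrt{U_j(a)}-\sqrt{\beta_j}\Big).$$

Then $U_j\le2$ and $|F_j|\le1$. By (5), $\log U_j$ is $1/\tau$-Lipschitz and, almost everywhere,

$$|F_j'|\le\frac{\sqrt{U_j}}{2\tau}. \tag{6}$$

**The solution.** Let $\gamma(\theta)=X^T(Y-X\theta)/n$ and $G=X^TX/n$. A vector $\theta$ solves (2) if and only if $\gamma_l(\theta)=t_l\operatorname{sign}\theta_l$ on its support and $|\gamma_l(\theta)|\le t_l$ elsewhere. The residual $Y-X\hat\theta$ is the Euclidean projection of $Y$ onto $\{r:|X_l^Tr|\le nt_l\text{ for all }l\}$, so it is unique.

Suppose the columns with $|\gamma_l|=t_l$ were linearly dependent. A minimal dependence $\nu$ among them would give $\sum_l\pm\nu_lt_l=0$. Up to scale there are finitely many such relations, and each has probability zero. Thus, almost surely and simultaneously for all $Y$, these columns are independent and the solution is unique. On its support $S$,

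$$\hat\theta_S=G_{SS}^{-1}\Big(X_S^TY/n-(t_l\operatorname{sign}\hat\theta_l)_{l\in S}\Big). \tag{7}$$

These facts, and Lemmas 2–4 below, also hold after deleting a row or a column. When a row is deleted we keep the normalization $1/n$.

Let $a_j=\gamma_j(\vartheta)$, where $\vartheta$ is the fit with covariate $j$ excluded. Note that $a_j$ does not depend on $t_j$. Define $a_j'$ in the same way for the second training set.

**Lemma 1.** *With $N=\sum_jEU_j(a_j)$, we have $N\le E|\hat S|+1$ and*

$$E\|\operatorname{sign}\hat\theta-\operatorname{sign}\hat\theta'\|_1\le2\sqrt N\Big(\sum_jE\big(F_j(a_j)-F_j(a_j')\big)^2\Big)^{1/2}.$$

*Proof.* If $|a_j|\le t_j$, then $\vartheta$ is optimal and $\hat\theta_j=0$. Otherwise $\hat\theta_j\ne0$. By convexity, the objective at $\hat\theta$ is at least its value at $\vartheta$ plus $t_j|\hat\theta_j|-a_j\hat\theta_j$, which forces $a_j\hat\theta_j>0$. Hence

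$$\operatorname{sign}\hat\theta_j=\operatorname{sign}(a_j)\,1\{|a_j|>t_j\}. \tag{8}$$

This gives $N=E|\hat S|+\sum_j\beta_j$.

The right side of (8) is nondecreasing in $a_j$, and its mean over $t_j$ is $\psi_j(a_j)$, where $\psi_j=F_j|F_j|+2\sqrt{\beta_j}F_j$. The mean of $|\operatorname{sign}\hat\theta_j-\operatorname{sign}\hat\theta_j'|$ over $t_j$ is therefore

$$|\psi_j(a_j)-\psi_j(a_j')|\le|F_j(a_j)-F_j(a_j')|\Big(\sqrt{U_j(a_j)}+\sqrt{U_j(a_j')}\Big).$$

Sum over $j$, take expectations and apply Cauchy–Schwarz. ∎

### Effect of the jitter on a fixed dataset

In this subsection the data are fixed and only the thresholds are random.

**Lemma 2.** *If $G_{ll}\le3$ for all $l$ and $\|Y\|_2^2\le3n$, then $E\,2^{|\hat S|}\le2\exp\{9/(2\lambda\tau)\}$.*

*Proof.* Comparison with $\theta=0$ gives $\|\hat\theta\|_1\le3/(2\lambda)$. Let $T(t)=t-3|\hat\theta(t)|$, with absolute values taken coordinatewise. Adding the optimality inequalities at $t$ and $t'$ gives $\langle t-t',|\hat\theta(t)|-|\hat\theta(t')|\rangle\le0$, so $T$ is injective.

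By (7), $T$ is affine on each region where the sign vector is constant, with Jacobian determinant $\det(I+3G_{SS}^{-1})$. This is at least $2^{|S|}$ by the determinant inequalities of Minkowski and Hadamard. Also $g_l(u-v)\ge e^{-v/\tau}g_l(u)$ for $v\ge0$. Changing variables and using (5),

$$1\ge\int\prod_lg_l(T_l(t))\,\det\nabla T(t)\,dt\ge e^{-\sum_l\beta_l}\,E\Big[2^{|\hat S|}e^{-3\|\hat\theta\|_1/\tau}\Big].\qquad∎$$

We next allow the asymmetric penalty $\sum_l\{t_l^+(\theta_l)_++t_l^-(\theta_l)_-\}$. Suppose the pairs $(t_l^+,t_l^-)$ are independent across $l$, and that $t_l^\pm$ is positive with hazard rate $u\mapsto\mathsf h_l(\pm u)$, for a function $\mathsf h_l$ on $\mathbb R$.

**Lemma 3.** *The solution is almost surely unique. On the vectors with support $S$, its law has Lebesgue density (a point mass if $S=\emptyset$)*

$$\det G_{SS}\ \prod_{l\in S}\mathsf h_l(\gamma_l)1\{\theta_l\gamma_l>0\}\ \exp\Big(-\sum_l\Big|\int_0^{\gamma_l}\mathsf h_l\Big|\Big),\qquad \gamma=\gamma(\theta).$$

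*Proof.* Uniqueness and independence of the active columns follow as before. Fix $S$ and its signs. Optimality says that the threshold on the active side of each $l\in S$ equals $\gamma_l(\theta)\operatorname{sign}\theta_l$. This is an affine change of variables with Jacobian $\det G_{SS}$. For each $l\notin S$, optimality says $-t_l^-\le\gamma_l\le t_l^+$, which has probability $\exp(-|\int_0^{\gamma_l}\mathsf h_l|)$. Multiplying the densities and probabilities gives the formula. ∎

The next lemma shows that a small linear term changes the law of the solution by an amount governed by its Euclidean norm on the active set.

**Lemma 4.** *Let $\|b\|_\infty\le\tau/(4\ell^2)$, and let $\theta^b$ minimize the objective in (2) minus $\langle b,\theta\rangle$. Put $V(\theta)=\tau^{-2}\sum_{l\in\operatorname{supp}\theta}b_l^2$. For every bounded measurable $\Psi\ge0$,*

$$E\Psi(\theta^b)\le E\Big[\Psi(\theta^0)\exp\Big\{4+12\sqrt{\ell V(\theta^0)}+16V(\theta^0)\Big\}\Big]+Ce^{-\ell}\sup\Psi .$$

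*Proof.* The vector $\theta^b$ is the solution for the thresholds $t_l^\pm=t_l\mp b_l$. These correspond to $\mathsf h_l(v)=h_l(|v|+b_l\operatorname{sign}v)$.

Let $\bar h_l$ be the formula for $h_l$ on $(\lambda w_l,\infty)$, extended to all of $\mathbb R$. Define

$$1+\epsilon_l(v)=\frac{\bar h_l(|v|+b_l\operatorname{sign}v)}{\bar h_l(|v|)} .$$

By (1), $|\epsilon_l|\le2\ell|b_l|/\tau\le1/(2\ell)$ everywhere. Moreover $|\epsilon_l(v)|\le2|b_l|/\tau$ when $|v|\ge\lambda w_l+2\tau$.

For $k=0,\dots,\ell$, let $P_k$ be the law in Lemma 3 for $\mathsf h_l(v)=h_l(|v|)(1+k\epsilon_l(v))$. Then $P_0$ is the law of $\theta^0$. The formula in Lemma 3 involves only the hazard rates, so each law can be realized with $2p$ independent thresholds.

The hazard rates defining $P_1$ and the law of $\theta^b$ differ only on an interval of length $|b_l|$ on each half-line. There both are at most $2\beta_le^{-\ell}/\tau$. Their total $L^1$ distance is thus at most $e^{-\ell}$. Coupling the thresholds as first points of Poisson processes shows that the two laws are within $e^{-\ell}$ in total variation.

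It remains to compare $P_1$ with $P_0$. Write $\epsilon_l=\epsilon_l(\gamma_l(\theta))$ and $S=\operatorname{supp}\theta$. By Lemma 3,

$$R_k:=\frac{dP_k}{dP_0}=e^{-kA(\theta)}\prod_{l\in S}(1+k\epsilon_l),$$

where $A$ does not depend on $k$. Since $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$,

$$k\log R_1-\log R_k\le k^2\sum_{l\in S}\epsilon_l^2. \tag{9}$$

Under $P_1$, the following two statements hold outside an event of probability $Ce^{-\ell}$.

- We have $R_k/R_1\le e^\ell$ for all $2\le k\le\ell$. The exceptional probability is addressed just below.
- At most $\ell$ indices $l\in S$ have $|\gamma_l|<\lambda w_l+2\tau$.

For the second statement, each such index requires a threshold below $\lambda w_l+2\tau$. The number of these thresholds is a sum of independent indicators with mean at most $6\sum_l\beta_l\le3$, so Chernoff's bound applies. For the first, Markov's inequality and a union bound give only $\ell e^{-\ell}$. We therefore use it with $e^{\ell}$ replaced by $\ell e^{\ell}$, which fails with probability at most $e^{-\ell}$.

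On the resulting event, $\sum_{l\in S}\epsilon_l^2\le4V+1/(4\ell)$. By (9), for $2\le k\le\ell$,

$$(k-1)\log R_1\le4k^2V+\frac\ell4+\ell+\log\ell\le4k^2V+2\ell .$$

Hence $\log R_1\le8kV+4\ell/k$. Take $k=\min\{\ell,\max\{2,\lceil\sqrt{\ell/V}\,\rceil\}\}$, with $k=\ell$ if $V=0$. This gives $\log R_1\le4+12\sqrt{\ell V}+16V$. Integrating $\Psi$ against $P_1=R_1P_0$ proves the lemma. ∎

### Effect of one observation

Let $a_j^0$ be $a_j$ computed without the last row.

**Lemma 5.** *$D:=\sum_jE\big(F_j(a_j)-F_j(a_j^0)\big)^2\le C(N+1)/(n\tau)^2$.*

*Proof.* Write $(x,y)$ for the last row and $\Sigma=Exx^T$. Let $G^0$ and $\gamma^0$ be $G$ and $\gamma$ computed from the other rows. Fix $j$, and let $\vartheta^0$ be the fit on those rows with covariate $j$ excluded.

**Step 1: exceptional events.** Put $s=\lfloor c_0n/\ell\rfloor$ for a small $c_0=c_0(L)\le1$. Let $\mathcal A$ be the event that

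$$\tfrac12EZ^2\le\frac1n\sum_{i<n}Z_i^2\le2EZ^2 \tag{10}$$

for every linear combination $Z$ of the response and at most $s+1$ covariates.

We use Theorem 5.39 of Vershynin (2012). It says that an $n'\times d$ matrix with independent isotropic sub-Gaussian rows has all singular values within $C\sqrt d+v$ of $\sqrt{n'}$, with probability at least $1-2e^{-cv^2}$. Apply it, after whitening, to each of at most $(p+1)^{s+1}\le e^{c_0n}$ subspaces. For small $c_0$ this gives $P(\mathcal A^c)\le Ce^{-cn}\le e^{-\ell}$.

Put $M=3L\sqrt\ell$. Except with probability $2(p+1)e^{-\ell}$, we have $\|x\|_\infty\le M$ and $|y|\le M$. Work on this event and on $\mathcal A$.

Let $\vartheta(u)$ be the fit on all $n$ rows, with covariate $j$ excluded and the last response replaced by $u$. Lemma 2 applies to $\vartheta^0$, and to $\vartheta(u)$ for $|u|\le M$. By (4) and Markov's inequality, over the thresholds,

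$$P(|\operatorname{supp}\vartheta^0|>s)\le e^{-\ell},\qquad P(|\operatorname{supp}\vartheta(u)|>s)\le e^{-\ell}. \tag{11}$$

Set $u_0=\langle x,\vartheta^0\rangle$ and $\zeta=y-u_0$. The residual of a Lasso fit is no longer than its response vector. So if $\mathcal A$ holds and $|\operatorname{supp}\vartheta^0|\le s$, then (10) gives

$$E_{x,y}\zeta^2\le4,\qquad E_{x,y}u_0^2\le9, \tag{12}$$

where $E_{x,y}$ averages over the unrestricted last row. Hence we may also assume $|u_0|\le M$. All discarded events together contribute at most $Cpe^{-\ell}$ to the $j$th term of $D$.

**Step 2: inserting the observation gradually.** Define

$$f(u)=u-\langle x,\vartheta(u)\rangle,\qquad a(u)=\gamma_j^0(\vartheta(u))+\frac{f(u)x_j}n .$$

The optimality conditions give $\vartheta(u_0)=\vartheta^0$. Thus $f(u_0)=0$, $a(u_0)=a_j^0$ and $a(y)=a_j$.

Because the residual is a projection, $f$ is nondecreasing and 1-Lipschitz, and $a$ is $\sqrt{3/n}$-Lipschitz. For $u$ between $u_0$ and $y$, it follows that

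$$|f(u)|\le\min\{2M,\ |y-\langle x,\vartheta(u)\rangle|\}. \tag{13}$$

The optimality conditions also show that $\vartheta(u)$ solves the problem of Lemma 4 on the first $n-1$ rows, without column $j$, for $b=f(u)x/n$. By (4), every $|f|\le2M$ satisfies

$$\|fx/n\|_\infty\le2M^2/n\le\tau/(4\ell^2).$$

By Fubini's theorem, almost surely $\theta^{fx/n}$ is unique for almost every such $f$.

By (7), the line splits into finitely many intervals on which $\vartheta$ is affine with a constant support $S$. Suppose $|S|\le s$. Then $G^0_{SS}$ is invertible. Indeed, by (10), a null vector would be a null vector of $\Sigma_{SS}$, and hence of the full matrix $X_S$. Let $v_S$ have entry $1$ at $j$, entries $-(G^0_{SS})^{-1}G^0_{Sj}$ on $S$, and zeros elsewhere. Differentiating the optimality conditions gives

$$\frac{da}{du}=\frac{\langle x,v_S\rangle}n\,\frac{df}{du}. \tag{14}$$

Since $v_S^TG^0v_S\le G^0_{jj}\le2$, (10) gives $v_S^T\Sigma v_S\le4$.

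For a vector $\theta$ whose support $S$ has $|S|\le s$ and $G^0_{SS}$ invertible, define

$$\Psi_f(\theta)=U_j\big(\gamma_j^0(\theta)\big)\,\langle x,v_S\rangle^2\,1\{|f|\le|y-\langle x,\theta\rangle|\}.$$

Set $\Psi_f=0$ otherwise.

Now integrate the derivative of $F_j(a(u))$ from $u_0$ to $y$. On intervals with $|S|\le s$, use (6), (13), (14) and $U_j(a)\le2U_j(\gamma_j^0)$, and change variables from $u$ to $f$. On the other intervals, use the Lipschitz bound on $a$. We obtain $|F_j(a_j)-F_j(a_j^0)|\le I_1+I_2$, where

$$I_1=\frac1{n\tau}\int_{-2M}^{2M}\sqrt{\Psi_f(\theta^{fx/n})}\,df,\qquad I_2=2\kappa\int_{-M}^M1\{|\operatorname{supp}\vartheta(u)|>s\}\,du .$$

By (11), the mean of $I_2^2$ over the thresholds is at most $C\ell e^{-\ell}$. By Cauchy–Schwarz,

$$I_1^2\le\frac{\pi}{(n\tau)^2}\int_{-2M}^{2M}(1+f^2)\,\Psi_f(\theta^{fx/n})\,df. \tag{15}$$

**Step 3: decoupling.** In (15), the support of $\theta^{fx/n}$ depends on $x$. For fixed data and fixed $f$, Lemma 4 replaces $\theta^{fx/n}$ by $\vartheta^0$, which is independent of the last row.

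Almost surely $x$ lies in the range of $\Sigma$. So $\sup\Psi_f\le8x^T\Sigma^+x$, where $\Sigma^+$ is the pseudoinverse, and this bound has mean at most $8p$. The additive term of Lemma 4 therefore contributes at most $Cp\ell^2e^{-\ell}$ to the mean of (15).

For the main term, let $S=\operatorname{supp}\vartheta^0$, with $|S|\le s$, and put $\bar x=\big(\frac\ell n\sum_{l\in S}x_l^2\big)^{1/2}$. Then $V=\kappa^2f^2\bar x^2/\ell$. For $|f|\le\min\{2M,|\zeta|\}$,

$$12\sqrt{\ell V}+16V\le C\kappa(\zeta^2+\bar x^2).$$

After integrating over $f$, the main term is at most the mean of

$$\frac{C\,U_j(a_j^0)}{(n\tau)^2}\,\big(|\zeta|+|\zeta|^3\big)\,\langle x,v_S\rangle^2\,e^{C\kappa(\zeta^2+\bar x^2)}\,1\{\mathcal A,\ |S|\le s\}.$$

This is nonnegative, so we may drop the restrictions on the last row. Condition on the other rows and on the thresholds. Then $\zeta$ and $\langle x,v_S\rangle$ have $\psi_2$ norm at most $2L$, by (12), the bound $v_S^T\Sigma v_S\le4$ and Assumption 1. Also $\|\bar x\|_{\psi_2}\le L$ by convexity, because $\ell|S|\le n$. Since $\kappa$ is small, Hölder's inequality bounds the conditional mean by $CU_j(a_j^0)/(n\tau)^2$.

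**Step 4: summing over $j$.** Let $N_0=\sum_jEU_j(a_j^0)$. We have shown

$$D\le\frac{CN_0}{(n\tau)^2}+Cp^2\ell^2e^{-\ell}\le\frac{C(N_0+1)}{(n\tau)^2},$$

using $e^{-\ell}\le(np)^{-4}$ and $\tau\le1$. Since $\sqrt{U_j}=|F_j|+\sqrt{\beta_j}$, we have $N_0\le2N+2D$. The factor $C/(n\tau)^2=C\kappa^2/n$ is at most $1/4$, so the term in $D$ can be moved to the left side. ∎

**Proof of Theorem 1.** We use the Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, Theorem 3.1). If $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th one, then $\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2$.

Given the thresholds and the shared rows, $F_j(a_j)$ and $F_j(a_j')$ are independent copies of a function of $m$ independent rows. Take $Z_i$ to be its value with row $i$ deleted. By exchangeability of the rows,

$$\sum_jE\big(F_j(a_j)-F_j(a_j')\big)^2\le2mD .$$

Lemmas 1 and 5 bound the left side of (3) by $2\sqrt{2mND}\le C\sqrt m\,(E|\hat S|+1)/(n\tau)$. Substituting the value of $\tau$ gives (3). ∎

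## Equal Weights: What Goes Wrong?

We now show that the factor $\eta$ cannot be removed, even for independent covariates. Consider the models

$$x\sim N(0,I_p),\qquad y=\langle x,\theta^*\rangle+\varepsilon,\qquad \varepsilon\sim N(0,\tfrac12),\qquad \|\theta^*\|_2^2\le\tfrac12, \tag{16}$$

with $\varepsilon$ independent of $x$. They satisfy Assumption 1.

A selection rule is any measurable function of the training set and an independent random seed. The seed is shared between training sets. A rule that ignores the data is perfectly stable, so some requirement is needed. Call a rule **$(\lambda,w)$-valid** if, in every model (16),

- the expected number of selected covariates with $\theta_j^*=0$ is at most $0.01$, and
- it selects a nonempty set with probability at least $0.9$ whenever $\theta_j^*\ge3\lambda w_j$ for some $j$.

Weighted Lasso, with or without jitter, is valid when $C\sqrt{\log(2p)/n}\le\lambda\le1$. Indeed, if $\theta_j^*=0$, then given the thresholds, $Y$ and the other columns, $a_j$ is centered normal with variance at most $\|Y\|_2^2/n^2$. By (8), covariate $j$ is then selected with probability at most $2e^{-n\lambda^2/4}+e^{-cn}$. For the second requirement, $X_j^TY/n$ has mean $\theta_j^*$ and variance at most $2/n$, and the fit is nonzero once this quantity exceeds $t_j$. Remark 1 and Chebyshev's inequality finish the check.

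**Theorem 2.** *Let $k\le p$ satisfy $18k\lambda^2w_k^2\le1$. For every $(\lambda,w)$-valid rule there is a model (16) in which, for independent training sets,*

$$\rho\ge c\,\min\Big\{1,\ \frac{\log(2k)}{w_k\lambda\sqrt n}\Big\},$$

*where $c>0$ is an absolute constant.*

*Proof.* Put $B=3\lambda w_k$ and $\mu=B/\log(2k)$. Draw $\theta_1^*,\dots,\theta_k^*$ independently. Each is zero with probability $1/2$, and otherwise is the minimum of $B$ and an exponential variable with mean $\mu$. Set the other coefficients to zero. Every such vector is allowed in (16). Expectations below include this prior.

Each of the first $k$ coefficients equals $B$ with probability $1/(4k)$. Validity gives

$$E|\hat S|\ge0.9(1-e^{-1/4})>0.19 .$$

Fix $j\le k$, the seed and the other coefficients. Let $\phi_j(u)$ be the probability of selecting $j$ when $\theta_j^*=u$. Changing $u$ by $d$ gives a Kullback–Leibler divergence of $nd^2$ between the laws of the training set. By Pinsker's inequality, $\phi_j$ is $\sqrt n$-Lipschitz. We claim that, averaging over $\theta_j^*$,

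$$P(\phi_j\ge\tfrac12)\le4\phi_j(0)+22\mu\sqrt n\ E[\phi_j(1-\phi_j)]. \tag{17}$$

This is immediate if $\phi_j(0)\ge1/4$, or if $\phi_j<1/2$ on $[0,B]$. Otherwise let $u_1$ be the first point where $\phi_j=1/2$, and put $r=1/(4\sqrt n)$. Then $u_1>r$, and $\phi_j(1-\phi_j)\ge3/16$ on $[u_1-r,u_1)$. This interval has prior mass at least $(r/\mu)P(\theta_j^*\ge u_1)$, which proves (17).

Now use $\phi_j\le2\phi_j(1-\phi_j)+1\{\phi_j\ge1/2\}$ and sum over $j\le k$. Covariate $j$ belongs to $\hat S\triangle\hat S'$ with probability $2E[\phi_j(1-\phi_j)]$. Validity also gives

$$\tfrac12\sum_{j\le k}E\phi_j(0)+\sum_{j>k}P(j\in\hat S)\le0.01 .$$

Therefore

$$E|\hat S|\le(1+11\mu\sqrt n)\,E|\hat S\triangle\hat S'|+0.08 .$$

Since $E|\hat S|>0.19$, we have $E|\hat S|-0.08\ge(E|\hat S|+1)/11$. Thus

$$E|\hat S\triangle\hat S'|\ge\frac{E|\hat S|+1}{11(1+11\mu\sqrt n)}$$

on average over the prior, and hence for some $\theta^*$. ∎

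**Optimality for every weight vector.** Fix $A\ge1$ and $\alpha$. Suppose that Assumption 2 holds, that $p\le\lambda^{-A}$, and that $\lambda$ is below a constant depending on $A$.

Let $j$ attain the maximum defining $\eta$, so that $w_j\le\log_2(2p)$. Take $k=\min\{j,\lceil1/\lambda\rceil\}$. Then

$$18k\lambda^2w_k^2\le36\lambda\log_2^2(2\lambda^{-A})\le1,\qquad \frac{\log(2k)}{w_k}\ge\frac\eta A .$$

Theorems 1 and 2 now give, for independent training sets,

$$\inf_{(\lambda,w)\text{-valid rules}}\ \ \sup_{\text{distributions}}\ \rho\ \asymp\ \frac{\eta}{\lambda\sqrt n}.$$

The supremum is over distributions satisfying Assumption 1 for a fixed $L\ge2$, and the constants depend only on $A,\alpha,L$. The estimator (2) attains this rate. The lower bound uses independent covariates, so arbitrary correlation costs only a constant factor in worst-case stability.

**Distance weights against equal weights.** Let $n\le p\le n^A$ and $\lambda=K\sqrt{\log p/n}$ for a large constant $K$, and let $n\to\infty$.

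For distance weights as in Remark 2, Theorem 1 gives $\rho=O(1/\sqrt{\log p})$, uniformly over distributions satisfying Assumption 1. For equal weights, apply Theorem 2 with $k=\lceil1/\lambda\rceil$. Every valid rule, including ordinary Lasso, then has $\rho\ge c$ in some model.

This is a worst-case counterpart of the contrast observed by He et al. (2019). Its price is that distant covariates must have larger effects to be detected.

## Conclusions

Under Assumptions 1 and 2, one small random perturbation of the weights bounds the instability of weighted Lasso by a multiple of $\eta/(\lambda\sqrt n)$, however the covariates are correlated. For small $\lambda$ and $p$ polynomial in $1/\lambda$, this rate is optimal among valid rules for every choice of weights. The effect of the weights on worst-case stability is then captured by the single number $\max_j\log(2j)/w_j$.

The guarantee concerns reproducibility for a fixed draw of the jitter. A different draw may select different members of a group of nearly identical covariates, and we make no claim about recovering a true support. The constants are not optimized. The proof also assumes independent rows, so serially dependent climate records need further work.
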